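\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}[1]{\left\| #1 \right\|_{TV}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hb}{\widehat{\beta}}

\title{Estimating $\beta$-mixing coefficients: a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  McDonald, Shalizi and Schervish proposed estimating the $\beta$-mixing
  coefficients of a stationary process by comparing two histograms. We prove
  that their estimator is $L_1$-risk consistent using one second-moment
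  calculation and the dominated convergence theorem. The proof needs no
  blocking, coupling, concentration inequality, density or mixing rate, and its
  condition on the number of histogram cells cannot be weakened.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Guarantees for learning from a time series usually depend on how quickly the
series forgets its past. A standard measure of this is the coefficient
$\beta(a)$, which records how far the past, and the future from $a$ steps on,
are from being independent (see \citep{Bradley2005} for a survey). Risk bounds
that contain these coefficients can be evaluated only if the coefficients are
known or estimated.

McDonald, Shalizi and Schervish \citep{MSS2011,MSS2015} gave the first
estimator. Their main theorem says that it is consistent for every stationary
$\beta$-mixing process. Their argument passes to independent blocks by the
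method of Yu \citep{Yu1994}, applies McDiarmid's inequality, and controls the
bias of a histogram by a Taylor expansion in a growing number of variables. A
separate measure-theoretic argument then takes the dimension to infinity.

Later authors \citep{KL2023,GK2024} report that they could not verify some
claims of these papers, and they analyze other estimators. The closest work is
that of Khaleghi and Lugosi \citep{KL2023}, who avoid densities by using the
coefficients of dyadic discretizations of the process. Their estimators of
individual coefficients are consistent when the coefficients are summable, and
the proof rests on Rio's covariance inequality. Yao \citep{Yao2026} carries
that approach over to $\phi$-mixing. For Markov chains, rates are given by
Gr\"unew\"alder and Khaleghi \citep{GK2024} and by Wolfer and Alquier
\citep{WA2024}. Ahsen and Vidyasagar \citep{AV2012} treat independent copies of
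a pair of variables. None of these results covers an arbitrary $\beta$-mixing
process.

We prove the original theorem, for the original estimator, in two steps. First,
we center each observation at its conditional expectation given the data up to
$m$ steps earlier. This costs $\beta(m)$ once, where blocking pays it for every
block. So $m$ can stay fixed as the sample grows, and what remains is a
variance. Second, as in \citep{KL2023}, we compare the estimator with the
coefficient of the binned process. That coefficient is squeezed to $\beta(a)$
in one line, and the bias of the histograms never has to be bounded.

Section~\ref{sec:estimation} defines the estimator and states the results,
including a necessary correction to the bandwidth suggested in \citep{MSS2011}.
Section~\ref{sec:conv-hist} carries out the first step and
\S\ref{sec:consistency} the second; together they are the whole proof.
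Section~\ref{sec:sharp} shows that the condition on the number of cells is
sharp, and Section~\ref{sec:discussion} compares the two arguments.

\section{Estimation of $\beta$-mixing}
\label{sec:estimation}

Throughout, $\mathbf{X}=\{X_t\}_{t\in\mathbb{Z}}$ is a strictly stationary
sequence with values in $\X=[0,1]^q$. We write
$\mathbf{X}_i^j=(X_i,\ldots,X_j)$, and $\sigma_i^j$ for the $\sigma$-field it
generates. A bounded domain is implicit in \citep{MSS2011} and explicit in
\citep{MSS2015}. As noted in the latter, data in $\R^q$ can first be sent into
the cube by a fixed invertible map, which changes no mixing coefficient.

\subsection{Definitions}

For probability measures, $\TV{P-Q}=\sup_C|P(C)-Q(C)|$. On a finite set this
equals both $\frac12\sum_w|P(w)-Q(w)|$ and $\sum_w(P(w)-Q(w))^+$.

\begin{definition}[$\beta$-mixing]
  \label{def:beta}
  For an integer $a\geq1$, let $P_a$ be the joint law of
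  $(\mathbf{X}_{-\infty}^0,\mathbf{X}_a^\infty)$ and $Q_a$ the product of its
  two marginals. Then $\beta(a)=\TV{P_a-Q_a}$. The process is
  \emph{$\beta$-mixing} if $\beta(a)\to0$ as $a\to\infty$.
\end{definition}

Let $\Pi$ be a partition of $\X$ into $J\geq2$ Borel bins of positive volume
and of diameter at most $h$ in the maximum norm. The usual choice is the
regular grid, with $J=h^{-q}$. Let $Z_t$ be the label of the bin containing
$X_t$.

A \emph{window} of length $L$ is a set $I\subseteq\{0,\ldots,L-1\}$ containing
$0$ and $L-1$. At time $t$ it shows the \emph{word} $Y_t=(Z_{t+i})_{i\in I}$.
The law of this word, and its empirical law in the sample $\mathbf{X}_1^n$, are
\[
  p_I(w)=\P(Y_t=w),\qquad
  \hp_I(w)=\frac1N\sum_{t=1}^N\mathbf{1}\{Y_t=w\},\qquad N=n-L+1.
\]
We need two windows: the block $A=\{0,\ldots,d-1\}$, and the pair of blocks at
lag $a$, $B=A\cup(A+d+a-1)$. Dividing $\hp_A$ and $\hp_B$ by the volumes of the
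cells gives the histograms $\widehat f^d$ and $\widehat f^{2d}_a$. The volumes
cancel on integration, so the estimator of \citep{MSS2011} is
\[
  \hb^d(a)=\frac12\int\left|\widehat f_a^{2d}-\widehat f^d\otimes\widehat f^d\right|
  =\TV{\hp_B-\hp_A\otimes\hp_A}.
\]
Its population counterpart is $\beta_\Pi^d(a)=\TV{p_B-p_A\otimes p_A}$.

\subsection{Results}

Now let $d$, $\Pi$, $J$ and $h$ depend on $n$. The main result is the
consistency theorem, Theorem~2.3 of \citep{MSS2011}.

\begin{theorem}
  \label{thm:consistency}
  Let $\mathbf{X}$ be any stationary $\beta$-mixing process and let $a\geq1$.
  If
  \begin{equation}
    \label{eq:conditions}
    d_n\to\infty,\qquad h_n\to0,\qquad J_n^{2d_n}/n\to0,
  \end{equation}
  then $\E|\hb^{d_n}(a)-\beta(a)|\to0$. In particular,
  $\hb^{d_n}(a)\xrightarrow{P}\beta(a)$.
\end{theorem}

In \citep{MSS2011} the dimension tends to infinity with
$d_n=O(\exp\{W(\log n)\})$, where $W$ is the Lambert function. Since
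$\exp\{W(\log n)\}=\log n/W(\log n)$, this implies $d_n=o(\log n)$.
Theorem~\ref{thm:consistency} covers every $d_n\to\infty$ with $d_n=o(\log n)$.
For example, the regular grid with $1/h_n=\lfloor n^{1/(3qd_n)}\rfloor$ has
$h_n\to0$ and $J_n^{2d_n}\leq n^{2/3}$.

The theorem rests on a finite sample bound for the estimation error.

\begin{theorem}
  \label{thm:risk}
  For every stationary process, all integers $a,d,m\geq1$ and all
  $n\geq4d+2a$,
  \[
    \E\left|\hb^d(a)-\beta_\Pi^d(a)\right|
    \leq3\beta(m)+3\sqrt{\frac{(m+2a)J^{2d}}{n}}.
  \]
\end{theorem}

The statement in \citep{MSS2011} names no bandwidth. The last condition in
\eqref{eq:conditions} asks that the joint histogram have $o(n)$ cells. It
excludes no regular grid for which the theorem could be true.

\begin{proposition}
  \label{prop:sharp}
  Let the $X_t$ be IID uniform on $\X$, so that $\beta(a)=0$. Suppose the bins
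  have equal volume and $n\geq4d_n+2a$. If $J_n^{2d_n}/n\not\to0$, then
  $\hb^{d_n}(a)$ does not tend to $0$ in probability. If
  $J_n^{2d_n}/n\to\infty$, it tends to $1$ in probability.
\end{proposition}

In particular, the bandwidth suggested in Lemma~4.1 of \citep{MSS2011} must be
changed. With $q=1$ and $d_n\log d_n=\log n$, that formula simplifies to
$h_n=1/d_n$, which gives the joint histogram $n^2$ cells. Likewise, in the
condition $nh_n^{d_n}\to\infty$ of \citep[Theorem~3]{MSS2015}, the exponent has
to be read as the dimension of the joint histogram. So read, that theorem is a
special case of Theorem~\ref{thm:consistency}.

\section{$L_1$ convergence of histograms}
\label{sec:conv-hist}

The $L_1$ distance from a histogram to its mean is $2\TV{\hp_I-p_I}$. For a
fixed finite alphabet, Marton and Shields \citep{MS1994} proved that under
$\beta$-mixing this distance tends to zero almost surely, for blocks as long as
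a suitable multiple of $\log n$. Our alphabet grows, so we need an explicit
bound. The two devices in its proof are old. Centering on the remote past comes
from martingale approximation \citep{Gordin1969}, and Agarwal and Duchi
\citep{AD2013} use it for learning from $\beta$-mixing data. Describing the
variance of a word count through the periods of the word is standard in the
statistics of words \citep{RSW2000}.

\begin{theorem}
  \label{thm:hist}
  Let $I$ be a window of length $L$ with $g=L-|I|$ omitted positions. For every
  integer $m\geq1$,
  \[
    \E\TV{\hp_I-p_I}\leq\beta(m)+\sqrt{\frac{(m+2g+1)J^{|I|}}{2N}}.
  \]
\end{theorem}

\begin{proof}
  Write $p=p_I$, and put
  \[
    \xi_t(w)=\mathbf{1}\{Y_t=w\},\qquad
    \eta_t(w)=\P\left(Y_t=w\mid\sigma_{-\infty}^{t-m}\right),\qquad
    D_t=\xi_t-\eta_t.
  \]
  Then
  \begin{equation}
    \label{eq:split}
    \hp_I-p=\frac1N\sum_{t=1}^N(\eta_t-p)+\frac1N\sum_{t=1}^ND_t.
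  \end{equation}

  \emph{The first average.} The events $G_w=\{\eta_t(w)>p(w)\}$ belong to
  $\sigma_{-\infty}^{t-m}$, so
  \[
    \E\TV{\eta_t-p}
    =\sum_w\left[\P(G_w\cap\{Y_t=w\})-\P(G_w)\P(Y_t=w)\right]\leq\beta(m).
  \]
  Indeed, the sum is the difference between the joint and product laws of
  $(\mathbf{X}_{-\infty}^{t-m},\mathbf{X}_t^\infty)$ on a single set, the
  disjoint union of the rectangles $G_w\times\{Y_t=w\}$. So the first average
  contributes at most $\beta(m)$.

  \emph{The second average.} Fix $w$, suppress it from the notation, and let
  $s\geq0$. The variable $D_{t+s}$ is orthogonal to every bounded
  $\sigma_{-\infty}^{t+s-m}$-measurable variable. One such variable is
  $\eta_t$, so
  \[
    \E[D_tD_{t+s}]=\E[\xi_tD_{t+s}]\leq\E[\xi_t\xi_{t+s}]\leq p(w).
  \]
  If $s\geq L+m-1$, then $\xi_t$ is another, and $\E[D_tD_{t+s}]=0$. Also,
  $\xi_t\xi_{t+s}=0$ unless $s$ is a \emph{period} of $w$, meaning that
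  $w_i=w_{i+s}$ whenever $i$ and $i+s$ both lie in $I$. Let $c(w)$ be the
  number of periods in $\{0,\ldots,L+m-2\}$. Expanding the square gives
  $\E(\sum_tD_t)^2\leq2Nc(w)p(w)$. By Cauchy--Schwarz, first for the
  expectation and then for the sum over words,
  \begin{equation}
    \label{eq:cs}
    \frac12\sum_w\E\left|\frac1N\sum_{t=1}^ND_t(w)\right|
    \leq\sum_w\sqrt{\frac{c(w)p(w)}{2N}}
    \leq\sqrt{\frac{\sum_wc(w)}{2N}}.
  \end{equation}

  \emph{Counting periods.} Let $s\geq1$. An omitted position lies in at most
  two pairs $(i,i+s)$, so at least $L-s-2g$ such pairs lie within $I$. In a
  word with period $s$, each of them determines the letter at $i+s$ from an
  earlier letter. As $J\geq2$, the fraction of words with period $s$ is at most
  $2^{-(L-s-2g)}$. These fractions sum to less than $1$ over $1\leq s<L-2g$,
  and at most $m+2g$ other values of $s$ lie in $\{0,\ldots,L+m-2\}$. Hence
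  $\sum_wc(w)\leq(m+2g+1)J^{|I|}$.
\end{proof}

Periods are needed only to reach the sharp condition in
\eqref{eq:conditions}. The trivial bound $c(w)\leq L+m-1$ in \eqref{eq:cs}
already suffices when $d_nJ_n^{2d_n}=o(n)$, which includes the example after
Theorem~\ref{thm:consistency}.

\section{Proofs}
\label{sec:proof}

\subsection{Consistency}
\label{sec:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
  As in \citep{MSS2011}, we use the triangle inequality and change one factor
  of the product at a time:
  \begin{equation}
    \label{eq:triangle}
    \left|\hb^d(a)-\beta_\Pi^d(a)\right|\leq\TV{\hp_B-p_B}+2\TV{\hp_A-p_A}.
  \end{equation}
  Both windows have $|I|\leq2d$, $g\leq a-1$ and $2N\geq n$. Apply
  Theorem~\ref{thm:hist} to each.
\end{proof}

The approximation error is handled by two familiar properties of total
variation: it cannot increase under a map, and it is lower semicontinuous under
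weak convergence. For nested dyadic partitions, a result of this kind appears
in \citep[\S3.2]{KL2023}. Our partitions need not be nested.

\begin{lemma}
  \label{lem:approx}
  If $d_n\to\infty$ and $h_n\to0$, then $\beta_{\Pi_n}^{d_n}(a)\to\beta(a)$.
\end{lemma}

\begin{proof}
  The laws $P_a$ and $Q_a$ live on the compact metrizable space $S=\X^T$, where
  $T=\{t:t\leq0\text{ or }t\geq a\}$. Choose a point in each bin of $\Pi_n$.
  Let $\pi_n:S\to S$ move each coordinate with $-d_n<t<a+d_n$ to the chosen
  point of its bin, and set all other coordinates to $0$. Then $\pi_n(x)\to x$
  for every $x$. By stationarity, $\beta_{\Pi_n}^{d_n}(a)$ is the total
  variation distance between the images of $P_a$ and $Q_a$ under $\pi_n$. So
  for every continuous $\varphi:S\to[0,1]$,
  \[
    \beta(a)\geq\beta_{\Pi_n}^{d_n}(a)
    \geq\int\varphi\circ\pi_n\,d(P_a-Q_a)
    \longrightarrow\int\varphi\,d(P_a-Q_a),
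  \]
  by dominated convergence. The supremum of the limit over $\varphi$ is
  $\beta(a)$, because on a compact metric space the indicator of any Borel set
  is a limit of such functions in $L_1(P_a+Q_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
  Since $4^{d_n}\leq J_n^{2d_n}=o(n)$, we have $n\geq4d_n+2a$ for large $n$.
  For each fixed $m$, Theorem~\ref{thm:risk} and Lemma~\ref{lem:approx} give
  \[
    \limsup_{n\to\infty}\E\left|\hb^{d_n}(a)-\beta(a)\right|\leq3\beta(m).
  \]
  Let $m\to\infty$.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

Nothing above depends on this subsection. Ahsen and Vidyasagar \citep{AV2012}
observed the extreme case of the failure it describes: with no binning, the
empirical coefficient of a pair of continuous variables tends to $1$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
  Put $K=J^{2d}$. The labels $Z_t$ are IID uniform. Revealing them in time
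  order shows that $\P(Y_s=Y_t)=J^{-|I|}$ for all $s\neq t$, even when the
  windows overlap.

  The support of $\hp_B$ has at most $n$ words. By Cauchy--Schwarz, its mass
  under $\hp_A\otimes\hp_A$ is at most $\sqrt n\sum_u\hp_A(u)^2$. Therefore
  \[
    1-\E\hb^d(a)\leq\sqrt n\left(2/n+J^{-d}\right)=2/\sqrt n+\sqrt{n/K},
  \]
  which proves the second claim.

  For the first claim we may now pass to a subsequence on which $K/n$ has a
  finite positive limit. There $\E\TV{\hp_A-p_A}\to0$ by
  Theorem~\ref{thm:hist}. Since $p_B=p_A\otimes p_A$ and $\hb^d(a)\leq1$, it is
  enough to show that $\E\TV{\hp_B-p_B}$ stays away from zero. For the window
  $B$, let $M=\min\{N,\lfloor K/2\rfloor\}$, and let $\hp'$ be the empirical
  law of $Y_{M+1},\ldots,Y_{M+N}$. Then
  $N(\hp_B-\hp')=\sum_{t=1}^M(\delta_{Y_t}-\delta_{Y_{N+t}})$. The mass this
  gives to the complement of $\{Y_{N+1},\ldots,Y_{N+M}\}$ has expectation at
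  least $M(1-M/K)\geq M/2$. As $\hp'$ and $\hp_B$ have the same distribution,
  the triangle inequality yields $\E\TV{\hp_B-p_B}\geq M/(4N)$, which is
  bounded away from zero.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The tools we have dropped also carried restrictions. The Taylor expansion needs
smooth densities, with constants that stay under control as the dimension
grows. Blocking into $\mu_n$ pairs of blocks of length $m_n$ needs
$\mu_n\beta(m_n)\to0$. If $\beta(m)$ decays like $1/\log m$, that leaves
$o(\log n)$ blocks, far fewer than the number of cells when $d_n$ is of order
$\exp\{W(\log n)\}$. Neither restriction arises here.

The proof also applies with $d$ fixed. Taking $T$ to consist of the two blocks
in Lemma~\ref{lem:approx} shows that $\hb^d(a)$ is consistent for the unbinned
$d$-dimensional coefficient whenever $h_n\to0$ and $J_n^{2d}=o(n)$. For a
Markov process of order at most $d$, that coefficient is $\beta(a)$. This gives
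Corollary~2.5 of \citep{MSS2011} without its assumption of a polynomial rate.

On the way to consistency, \citep{MSS2011} states an exponential deviation
inequality (Theorem~2.4 there). Theorem~\ref{thm:risk} takes its place, and we
do not reprove it: as printed, it overlooks the overlap between windows and can
fail. To see this, take $d=1000$, two bins, and IID data whose density is
constant on each bin, with mass $1/d$ on the second. With blocks of length one,
the inequality gives $\P(\hb^d(a)>1/2)\leq e^{-n/64+o(n)}$. But for $n$ a
multiple of $2d$, the second bin is visited exactly at the multiples of $d$
with probability at least $(ed)^{-n/d}>e^{-n/100}$, and on that event
$\hb^d(a)=1-1/d+o(1)$.

If an exponential bound is wanted, \eqref{eq:split} supplies one. For
$\epsilon>0$, $K=J^{2d}$ and $\mu=\lfloor n/(4d+2a+2m)\rfloor\geq1$,
\[
  \P\left(\left|\hb^d(a)-\beta_\Pi^d(a)\right|>6\epsilon\right)
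  \leq2^{K+1}e^{-2\mu\epsilon^2}+2\beta(m)/\epsilon.
\]
Indeed, for either window, the first average in \eqref{eq:split} has norm above
$\epsilon$ with probability at most $\beta(m)/\epsilon$, by Markov's
inequality. For the second, fix a set $C$ of words. Each residue class of $t$
modulo $L+m-1$ has at least $\mu$ members, and along it the sums
$\sum_{w\in C}D_t(w)$ are martingale differences with conditional range at most
$1$. By Hoeffding's lemma, each class average has moment generating function at
most $e^{\lambda^2/(8\mu)}$, and by convexity so does the full average. It
therefore exceeds $\epsilon$ with probability at most $e^{-2\mu\epsilon^2}$. A
union bound over $C$ and the two windows, with \eqref{eq:triangle}, gives the
claim.

Finally, Theorem~\ref{thm:consistency}, like the original, carries no rate.
Theorem~\ref{thm:risk} makes the estimation error explicit, but a rate in
Lemma~\ref{lem:approx} would require knowing how much of the dependence lies at
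fine scales and at distant times.

\end{document}
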